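# Poisson mean vector estimation with nonparametric maximum likelihood: a short proof of the oracle inequality for bounded means

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the oracle inequality of Park and Park (2022) for the empirical Bayes estimator of $n$ Poisson means based on an approximate nonparametric maximum likelihood estimator (NPMLE). The means are deterministic and lie in $[0,b]$. Suppose that the fitted prior is supported on $[0,M]$ with $b\le M=O(\log n)$, and that its likelihood is at least $n^{-2}$ times that of the empirical distribution of the means. We show that the excess risk over the best separable rule is then $O((\log n)^3/n)$. This implies the original inequality, whose bound on the difference of root risks is of order at least $\{(\log n)^6/n\}^{1/2}$. For $b=O(\log n)$, our rate also holds for the NPMLE over all priors. The main proof consists of an identity between square roots of counts, a variance bound and the likelihood inequality. It uses no regularization, metric entropy or isoperimetry.

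**MSC2020 subject classifications:** Primary 62C25; secondary 62C12, 62G05.

**Keywords and phrases:** Compound decision problem, empirical Bayes, NPMLE, oracle inequality, Poisson mixture.

## 1. Introduction

In this paper, we study the estimation of a deterministic vector $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ from independent Poisson counts $\mathbf X=(X_1,\dots,X_n)$ with these means. The empirical Bayes approach of [12, 13] imitates the Bayes rule whose prior is the empirical distribution of the means. In the terminology of [3], $f$-modeling does so by estimating the marginal probabilities, as in [13] and [2], while $g$-modeling estimates the prior, typically by the NPMLE of [8].

Park and Park [10] proved an oracle inequality for the resulting $g$-modeling estimator, which they call the g-NPEB, for means in $[0,b]$ with $b=o(\log n/\log\log n)$. Their proof follows the program that [7] developed for Normal means. It regularizes the Bayes rule, bounds the entropy of two function classes, and combines a large deviation inequality for the NPMLE with an isoperimetric inequality and a regret bound under a misspecified prior. Much of this work is needed because the rule is fitted and evaluated on the same data.

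The simplest related argument that we know is due to Jana, Polyanskiy and Wu [6]. For i.i.d. means, with the rule evaluated at an observation not used to fit it, they showed that the NPMLE attains the minimax rates of [11] for bounded and subexponential priors. They control the fitted mixture by a truncated chi-square statistic, and then compare two Bayes rules through the Hellinger distance between their mixtures. In the same setting, [14] treated heavy-tailed priors with a regularized rule. For deterministic means, [5] analyzed the NPMLE in distribution estimation. Recently, [1] obtained compound regret bounds for the Robbins estimator and, by localized empirical processes, for minimizers of an unbiased risk estimate.

We prove the inequality of [10] by an elementary argument. From [6] we borrow the chi-square step, which we reprove in a few lines. We need neither their comparison of two Bayes rules nor a passage from a fresh observation to the observed sample. Instead, we compare the g-NPEB with the rule that averages the true means over each group of equal counts. This benchmark is the analogue of the best natural estimator in [9], and its connection with the next count underlies the Good–Turing formula [4]. After taking square roots, the comparison becomes a four-term identity without denominators. The identity holds sample by sample, so the dependence between the fitted prior and the data needs no treatment.

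Section 2 defines the estimator. Section 3 states the results, and Section 4 presents the three lemmas behind the main theorem. Section 5 concludes, and the Appendix contains all proofs.

## 2. Simultaneous estimation of Poisson means

Let $n\ge2$ and $b>0$. Let $X_i\sim Poisson(\theta_i)$, $i=1,\dots,n$, be independent, where $\boldsymbol\theta\in[0,b]^n$ is deterministic. We write $P$ and $E$ for probability and expectation in this model. The loss is $L_n(\widehat{\boldsymbol\theta},\boldsymbol\theta)=\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|^2/n$, with the Euclidean norm.

Let $p(x|\theta)=e^{-\theta}\theta^x/x!$, with $0^0=1$. For a distribution $G$ on $[0,\infty)$, put $p_G(x)=\int p(x|\theta)\,dG(\theta)$. Since

$$\theta\,p(x|\theta)=(x+1)\,p(x+1|\theta),\tag{2.1}$$

the posterior mean at a point with $p_G(x)>0$ is

$$t_G^*(x)=\frac{\int\theta\,p(x|\theta)\,dG(\theta)}{p_G(x)}=\frac{(x+1)p_G(x+1)}{p_G(x)}.\tag{2.2}$$

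A separable rule has the form $t(\mathbf X)=(t(X_1),\dots,t(X_n))$ for a fixed function $t$. Its risk equals its Bayes risk under the empirical distribution $G_n$ of $\theta_1,\dots,\theta_n$. The oracle benchmark is

$$R^*(G_n)=\min_t EL_n(t(\mathbf X),\boldsymbol\theta).$$

As in [10, (3.16)], an approximate NPMLE over a class $\mathcal G$ is any $\widehat G_n$ such that

$$\widehat G_n\in\mathcal G,\qquad \prod_{i=1}^n p_{\widehat G_n}(X_i)\ \ge\ \frac{e}{n^2}\,\sup_{G\in\mathcal G}\prod_{i=1}^n p_G(X_i).\tag{2.3}$$

The g-NPEB is $\widehat t(\mathbf X)$, where $\widehat t=t^*_{\widehat G_n}$. We measure its regret in two ways:

$$r_{n,\boldsymbol\theta}=EL_n(\widehat t(\mathbf X),\boldsymbol\theta)-R^*(G_n),\qquad 
\tilde r_{n,\boldsymbol\theta}=\sqrt{EL_n(\widehat t(\mathbf X),\boldsymbol\theta)}-\sqrt{R^*(G_n)}.$$

The square root is subadditive, so for every $a\ge0$,

$$r_{n,\boldsymbol\theta}\le a\quad\Longrightarrow\quad\tilde r_{n,\boldsymbol\theta}\le\sqrt a.\tag{2.4}$$

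## 3. Main results

Theorem 3.1 of [10] asserts that, for $b=o(\log n/\log\log n)$ and $\widehat G_n$ satisfying (2.3),

$$\tilde r_{n,\boldsymbol\theta}\le\left[C^*\left\{(\log n)^3\vee(\log n)^2(b\vee1)^2\right\}\frac{(\log n)^3}{n}\right]^{1/2}\tag{3.1}$$

with a universal constant $C^*$. There $\widehat G_n$ is supported on an interval $[0,M]$ chosen to contain $[0,b]$; see [10, (3.3)]. The value used in [10, Appendix A.1] is $M=L\log(n^4\sqrt{2\pi\log n})$ with $L$ universal, so that $M\le 6L\log n$.

Our main theorem requires only a comparison of the likelihood with that of $G_n$. For a deterministic $\delta\ge0$, we assume

$$\sum_{i=1}^n\log p_{\widehat G_n}(X_i)\ \ge\ \sum_{i=1}^n\log p_{G_n}(X_i)-\delta.\tag{3.2}$$

If $G_n\in\mathcal G$, then (2.3) implies (3.2) with $\delta=2\log n$. Almost surely $p_{G_n}(X_i)>0$ for all $i$. Hence (3.2) gives $p_{\widehat G_n}(X_i)>0$, and the g-NPEB is well defined.

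**Notations.**

1. $X_{(n)}=\max_iX_i$, and $I(\cdot)$ is the indicator function.
2. $\mathcal G_{[0,M]}$ is the class of all distributions on $[0,M]$. For $M=\infty$, the interval is read as $[0,\infty)$.
3. $N_x=\sum_iI(X_i=x)$ and $S_x=\sum_i\theta_iI(X_i=x)$ for $x=0,1,\dots$.
4. $\mathcal O=\{x:N_x>0\}$ is the set of observed values.
5. $m_x=EN_x=np_{G_n}(x)$ and $\widehat m_x=np_{\widehat G_n}(x)$ are the expected and fitted counts.

**Theorem 3.1.** *Let $n\ge2$, $0<b\le M<\infty$ and $\boldsymbol\theta\in[0,b]^n$. Suppose that $\widehat G_n$ is supported on $[0,M]$ and satisfies (3.2). Then, for every integer $K\ge M$ with $P(X_{(n)}\ge K)\le1/n$,*

$$r_{n,\boldsymbol\theta}\le\frac{100\,MK(K+\delta)}{n}.\tag{3.3}$$

*The choice $K=\lceil2M+3\log n\rceil$ is always allowed.*

The proof is in Appendix A.1. The inequality of [10] is an immediate consequence.

**Corollary 3.1.** *Let $n\ge2$, $\boldsymbol\theta\in[0,b]^n$ and $b\le M\le c\log n$. Suppose that $\widehat G_n$ is supported on $[0,M]$ and satisfies (2.3) over a class containing $G_n$. Then*

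$$r_{n,\boldsymbol\theta}\le\frac{C(\log n)^3}{n},\qquad \tilde r_{n,\boldsymbol\theta}\le\left\{\frac{C(\log n)^3}{n}\right\}^{1/2},\tag{3.4}$$

*where $C=100c(2c+5)(2c+7)$. In particular, (3.1) holds with $C^*=4C$, which is universal for the choice of $M$ in [10].*

*Proof.* In (3.3), take $\delta=2\log n$ and $K=\lceil2M+3\log n\rceil\le(2c+5)\log n$. Then use (2.4) and $4(\log n)^3\ge1$. $\square$

**Remark 3.1.** The class $\mathcal G$ is left unspecified in [10]. The proof there assumes its condition (4.11), which is (3.2) with $\delta=O((\log n)^3)$. With this weaker condition in place of $G_n\in\mathcal G$, and the same $M$, Theorem 3.1 gives $r_{n,\boldsymbol\theta}=O((\log n)^5/n)$. This still implies (3.1). The non-degeneracy assumption [10, (3.2)] is not needed.

**Remark 3.2.** The implication (2.4) cannot be reversed: $\tilde r_{n,\boldsymbol\theta}\le\sqrt a$ gives only $r_{n,\boldsymbol\theta}\le a+2\sqrt{aR^*(G_n)}$. The first bound in (3.4) thus also supplies a proof of the rate $O((\log n)^6/n)$ for $r_{n,\boldsymbol\theta}$ stated in [10, Remark 3.4], and improves it.

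**Remark 3.3.** The same remark of [10] leaves open how the rate of the g-NPEB compares with the rate $n^{-1}(\log n/\log\log n)^2$ of the Robbins estimator. Fix $M\ge b$, let $n\ge3$, and let $\widehat G_n$ be an exact NPMLE over $\mathcal G_{[0,M]}$, so that $\delta=0$. Inequality (A.1) below, with $s=\log n$, shows that $K=\lceil(M+2)\log n/\log\log n\rceil$ is allowed. Hence

$$r_{n,\boldsymbol\theta}\le\frac{C_M}{n}\left(\frac{\log n}{\log\log n}\right)^2,$$

where $C_M$ depends only on $M$. By [11, Theorem 2 and Proposition 3], for all large $n$, every estimator has worst-case regret over $[0,M]^n$ at least $c_Mn^{-1}(\log n/\log\log n)^2$, with $c_M>0$. This version of the g-NPEB is therefore minimax rate optimal in the compound problem.

When the likelihood is maximized over all priors on an interval, the growth condition on $M$ can be dropped. This supplement is not needed for Corollary 3.1.

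**Theorem 3.2.** *Let $n\ge2$, $\boldsymbol\theta\in[0,b]^n$ and $b\le M\le\infty$. If $\widehat G_n$ satisfies (2.3) with $\mathcal G=\mathcal G_{[0,M]}$, then*

$$r_{n,\boldsymbol\theta}\le\frac{C(b+\log n)^3}{n}$$

*for a universal constant $C$. In particular, (3.1) holds with a universal constant whenever $b\le\log n$.*

The proof is in Appendix A.5.

We now outline the proof of Theorem 3.1. Among the coordinates with $X_i=x$, the best common estimate is $S_x/N_x$. It therefore suffices to show that $N_x\widehat t(x)$ is close to $S_x$, which we do along the chain

$$N_x\widehat t(x)\ \approx\ \widehat m_x\widehat t(x)=(x+1)\widehat m_{x+1}\ \approx\ (x+1)N_{x+1}\ \approx\ (x+1)m_{x+1}=ES_x\ \approx\ S_x.$$

Both equalities come from (2.1). The likelihood controls the first two approximations, and a variance bound controls the last two.

## 4. Proof of Theorem 3.1

This section turns the chain into three lemmas, which are proved in Appendices A.2–A.4. Throughout, $\widehat G_n$ satisfies (3.2).

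### 4.1. Relationship between the g-NPEB and the counts

Put $\bar t(x)=S_x/N_x\in[0,b]$ for $x\in\mathcal O$, and define

$$\Delta=\sum_{x\in\mathcal O}N_x\{\widehat t(x)-\bar t(x)\}^2.$$

The vector $\bar t(\mathbf X)$ is the orthogonal projection of $\boldsymbol\theta$ onto the space of vectors of the form $t(\mathbf X)$. Thus, for every function $t$,

$$\|\widehat t(\mathbf X)-\boldsymbol\theta\|^2=\Delta+\|\bar t(\mathbf X)-\boldsymbol\theta\|^2\le\Delta+\|t(\mathbf X)-\boldsymbol\theta\|^2.$$

Taking expectations and minimizing over $t$ gives

$$n\,r_{n,\boldsymbol\theta}\le E\Delta.\tag{4.1}$$

We bound $\Delta$ by a fitting error and a sampling error:

$$H=\sum_{x\ge0}\left(\sqrt{N_x}-\sqrt{\widehat m_x}\right)^2,$$

$$V_K=\sum_{x=0}^{K-1}\left\{K\left(\sqrt{N_{x+1}}-\sqrt{m_{x+1}}\right)^2+\left(\sqrt{S_x}-\sqrt{ES_x}\right)^2\right\}.$$

**Lemma 4.1.** *Let $b\le B\le K$, with $K$ an integer. On the event that $X_i<K$ and $\widehat t(X_i)\le B$ for all $i$,*

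$$\Delta\le16B\,(2KH+V_K).$$

### 4.2. Upper bound of the sampling error

The quantity $V_K$ does not involve $\widehat G_n$, and second moments are enough to control it.

**Lemma 4.2.** *For every $x$, $\operatorname{Var}(N_x)\le m_x$. For every integer $K\ge b$, $EV_K\le2K^2$.*

### 4.3. Hellinger distance between the NPMLE and the data

The quantity $H/n$ is the squared Hellinger distance between the fitted mixture and the observed frequencies. The next lemma adapts the argument in the proof of [6, Theorem 2] to unequal deterministic means.

**Lemma 4.3.** *If $K$ is a positive integer with $P(X_{(n)}\ge K)\le1/n$, then*

$$E\{H\,I(X_{(n)}<K)\}\le K+1+\delta.$$

## 5. Concluding remarks

We have derived the oracle inequality of [10], with a better rate, from the Poisson recursion (2.1) and second moments of the counts. The proof bounds $E\Delta$. Hence the bounds of Theorems 3.1 and 3.2 also hold against an oracle that chooses the function $t$ after seeing both $\boldsymbol\theta$ and $\mathbf X$.

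We claim rate optimality only for fixed $M$ and the exact NPMLE, as in Remark 3.3. As in [10], a numerical solution on a grid is covered provided it meets the stated likelihood condition. The argument relies on the observations taking few distinct values, so it does not carry over directly to the Normal model.

## Appendix A: Proofs

### A.1. Proof of Theorem 3.1

Both $\widehat t$ and $\bar t$ take values in $[0,M]$ on $\mathcal O$, so $\Delta\le nM^2$. We use this bound on $\{X_{(n)}\ge K\}$, and Lemma 4.1 with $B=M$ on the complement. By Lemmas 4.2 and 4.3,

$$E\Delta\le M^2+16M\{2K(K+1+\delta)+2K^2\}\le100\,MK(K+\delta),$$

because $M\le K$ and $K\ge1$. With (4.1), this proves (3.3).

For $s\ge1$ we have $Es^{X_i}=e^{(s-1)\theta_i}$. Markov's inequality and the union bound give

$$P(X_{(n)}\ge K)\le n\,s^{-K}e^{(s-1)b}.\tag{A.1}$$

For $s=2$ and $K\ge2b+3\log n$, the right side is at most $1/n$, since $2\log2>1$ and $3\log2>2$. This proves the last assertion. $\square$

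### A.2. Proof of Lemma 4.1

For $u,v\in[0,B]$ we have $(u-v)^2\le4B(\sqrt u-\sqrt v)^2$. Therefore

$$\Delta\le4B\sum_{x\in\mathcal O}\left(\sqrt{N_x\widehat t(x)}-\sqrt{S_x}\right)^2.\tag{A.2}$$

Let $x\in\mathcal O$. By (2.2), $\widehat t(x)\widehat m_x=(x+1)\widehat m_{x+1}$. By (2.1), $ES_x=\sum_i\theta_ip(x|\theta_i)=(x+1)m_{x+1}$. So the following sum telescopes:

$$
\begin{aligned}
\sqrt{N_x\widehat t(x)}-\sqrt{S_x}
={}&\sqrt{\widehat t(x)}\left(\sqrt{N_x}-\sqrt{\widehat m_x}\right)
+\sqrt{x+1}\left(\sqrt{\widehat m_{x+1}}-\sqrt{N_{x+1}}\right)\\
&+\sqrt{x+1}\left(\sqrt{N_{x+1}}-\sqrt{m_{x+1}}\right)
+\left(\sqrt{ES_x}-\sqrt{S_x}\right).
\end{aligned}
$$

The square of the right side is at most four times the sum of the squares of its four terms. We sum these squares over $x\in\mathcal O$, using $\widehat t(x)\le K$ and $x+1\le K$. The first two terms contribute at most $KH$ each, and the last two together contribute at most $V_K$. The sum in (A.2) is thus at most $4(2KH+V_K)$. $\square$

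### A.3. Proof of Lemma 4.2

Let $Z=\sum_iZ_i$ with independent $Z_i\in[0,a]$. Then $\operatorname{Var}(Z)\le\sum_iEZ_i^2\le a\,EZ$. If $EZ>0$, then $|\sqrt Z-\sqrt{EZ}|\le|Z-EZ|/\sqrt{EZ}$, and so

$$E\left(\sqrt Z-\sqrt{EZ}\right)^2\le a.$$

This also holds if $EZ=0$, since then $Z=0$ almost surely. Applying these facts to $N_x$ with $a=1$ and to $S_x$ with $a=b$ gives $\operatorname{Var}(N_x)\le m_x$ and $EV_K\le K(K+b)\le2K^2$. $\square$

### A.4. Proof of Lemma 4.3

Note that $\sum_xN_x=\sum_x\widehat m_x=n$. We use $1-y\le-\log y$, then (3.2), then $\log y\le y-1$:

$$
\begin{aligned}
H=2\sum_{x\in\mathcal O}N_x\left(1-\sqrt{\widehat m_x/N_x}\right)
&\le\sum_{x\in\mathcal O}N_x\log\frac{N_x}{\widehat m_x}\\
&\le\delta+\sum_{x\in\mathcal O}N_x\log\frac{N_x}{m_x}
\ \le\ \delta+\sum_{x\in\mathcal O}\frac{N_x^2}{m_x}-n.
\end{aligned}
$$

On $\{X_{(n)}<K\}$, almost surely $\mathcal O\subset\{x<K:m_x>0\}$. Lemma 4.2 gives $EN_x^2\le m_x+m_x^2$. Since $\sum_xm_x=n$,

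$$
\begin{aligned}
E\{H\,I(X_{(n)}<K)\}&\le\delta+\sum_{x=0}^{K-1}(1+m_x)-nP(X_{(n)}<K)\\
&\le\delta+K+nP(X_{(n)}\ge K)\ \le\ \delta+K+1.\qquad\square
\end{aligned}
$$

The proofs of Theorem 3.1 and of inequality (3.1) are now complete.

### A.5. Proof of Theorem 3.2

The following lemma replaces the support bound. It combines the perturbation argument of [7, Proposition 2] with a use of Jensen's inequality similar to that in [10, Lemma 4.3].

**Lemma A.5.1.** *Under the assumptions of Theorem 3.2, almost surely $\widehat t(X_i)\le2X_i+6\log n$ for all $i$.*

*Proof.* Fix $i$ and write $x=X_i$. The point $u=\min(x,M)$ maximizes $p(x|\cdot)$ on $[0,M]$. Let $G'\in\mathcal G_{[0,M]}$ be the mixture of $\widehat G_n$ and the point mass at $u$, with weights $1-1/n$ and $1/n$. Then $p_{G'}(x)\ge p(x|u)/n$, and $p_{G'}(X_j)\ge(1-1/n)p_{\widehat G_n}(X_j)$ for $j\ne i$. Since $(1-1/n)^{n-1}\ge1/e$, comparing $\widehat G_n$ with $G'$ in (2.3) yields

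$$p_{\widehat G_n}(x)\ge p(x|u)/n^3.$$

Jensen's inequality and the identity $e^{\theta/2}p(x|\theta)=2^xp(x|\theta/2)$ now give

$$e^{\widehat t(x)/2}\le\frac{\int e^{\theta/2}p(x|\theta)\,d\widehat G_n(\theta)}{p_{\widehat G_n}(x)}\le\frac{2^xp(x|u)}{p_{\widehat G_n}(x)}\le2^xn^3.$$

Taking logarithms proves the lemma. $\square$

*Proof of Theorem 3.2.* Let $J=\lceil2b+3\log n\rceil$, so that $J\ge3$ and $2^{-J}e^b\le n^{-2}$. By (A.1), $P(X_{(n)}\ge J)\le1/n$. Since $G_n\in\mathcal G_{[0,M]}$, condition (3.2) holds with $\delta=2\log n\le J$. Lemma A.5.1 gives $\widehat t(X_i)\le2X_{(n)}+2J$.

On $\{X_{(n)}<J\}$, Lemma 4.1 applies with $B=K=4J$. Using Lemma 4.2 with $K=4J$ and Lemma 4.3 with $K=J$, we obtain

$$E\{\Delta\,I(X_{(n)}<J)\}\le64J\,(8J\cdot3J+32J^2)=3584J^3.$$

On $\{X_{(n)}\ge J\}$, both $\widehat t$ and $\bar t$ take values in $[0,4X_{(n)}]$ on $\mathcal O$. Since $y^22^{-y}$ decreases on $[3,\infty)$, on this event

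$$\Delta\le16nX_{(n)}^2\le16nJ^2\,2^{-J}\sum_{i=1}^n2^{X_i}.$$

The expectation of the right side is at most $16n^2J^22^{-J}e^b\le16J^2$.

Hence $E\Delta\le3600J^3$. The bound on $r_{n,\boldsymbol\theta}$ follows from (4.1) and $J\le5(b+\log n)$, and the last assertion follows from (2.4). $\square$
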